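\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{remark}[theorem]{\bf Remark}
\newcommand{\nrm}[1]{|\!|\!|{#1}|\!|\!|}
\def\R{{\mathbb R}}\def\C{{\mathbb C}}\def\Z{{\mathbb Z}}\def\T{{\mathbb T}}
\def\Pb{\mathrm{P}}\def\Qb{\mathrm{Q}}\def\Lb{\mathrm{L}}\def\Db{\mathrm{D}}
\def\es{\eta^{\mathbb S}}\def\ps{\sigma^{\mathbb S}}
\def\lam{\lambda}\def\ep{\epsilon}\def\ii{\mathrm{i}}
\def\smin{\sigma_{\min}}\def\Reg{{\mathcal R}}
\def\diag{\mathrm{diag}}\def\dist{\mathrm{dist}}\def\im{\mathsf{im}\,}
\def\pf{\noindent{\bf Proof: }}\def\eproof{$\blacksquare$\medskip}

\begin{document}

\title{On structured backward errors of Hermitian polynomial eigenproblems of even degree solved by a single pencil}
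\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.} We ask how many continuous formulas are needed to assign to every regular $n\times n$ Hermitian matrix polynomial $\Pb$ of even degree $m$ one Hermitian pencil whose structured eigenvalue backward errors control those of $\Pb.$ First, we prove a lower bound. Given any $n$ formulas ($\lceil n/2\rceil$ if $m=2$), there is a $\Pb$ of norm one for which all of them fail: a structured pseudospectrum of the pencil that contains the spectrum of $\Pb,$ infinity included, also contains a point whose structured backward error for $\Pb$ is at least a constant $c(m,n)>0.$ The pencils may have any size and need not be linearizations. Next, we construct $n+1$ formulas of size $mn$ that preserve the eigenvalues and control the structured backward errors, linearly for each $\Pb$ and with a H\"older bound uniformly in $\Pb.$ The number of formulas needed is therefore exactly $n+1$ for even $m\geq4,$ and is determined within a factor of two for $m=2.$ Finally, we transfer these results to skew-Hermitian, $H$-even and $H$-odd polynomials.}

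\medskip\noindent{\bf Keywords.} Hermitian matrix polynomial, structured backward error, structured pseudospectrum, sign characteristic, lower bound.

\noindent{\bf AMS subject classifications.} 65F15, 15A22, 15A18, 65F35, 55M30

\section{Introduction}
Let $\Pb(z):=\sum_{j=0}^m z^jA_j$ be a regular matrix polynomial with $n\times n$ Hermitian coefficients. A structure preserving method replaces $\Pb$ by a Hermitian pencil $\Lb$ and returns the eigenvalues of a small Hermitian perturbation of $\Lb.$ The outcome is satisfactory if each returned value $\lam$ is an eigenvalue of a Hermitian polynomial close to $\Pb.$ In other words, the structured backward error $\es(\lam,\Pb)$ should be small whenever $\es(\lam,\Lb)$ is small.

Adhikari and Alam~\cite{AA} computed structured backward errors of eigenpairs and compared them for $\Pb$ and its structured linearizations in the space $\mathbb L_1(\Pb)$ of~\cite{MMMM}. For $T$-even polynomials they advise solving two complementary pencils and taking each eigenvalue from the one suited to its modulus. For Hermitian polynomials they obtain bounds with small constants when $\lam$ is real. For nonreal $\lam$ they obtain no such constants, and again suggest solving two pencils. We ask how far this advice can be improved. Can one inspect $\Pb,$ pick a single pencil from a short list, and trust all its eigenvalues?

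By a \emph{formula} we mean a continuous map $\Pb\mapsto\Lb(\Pb)$ from an arbitrary set $X$ of Hermitian polynomials into the Hermitian pencils of some fixed size. An ansatz vector gives a formula. So does each leaf of an algorithm made of continuous operations and tests. Counting formulas in this way goes back to Smale's work on root finding~\cite{Smale}, which rests on the genus of Schwarz~\cite{Schwarz}. With $\ps_\ep$ denoting the open structured $\ep$-pseudospectrum, a modest demand on $\Lb=\Lb(\Pb)$ is that for a given tolerance $c>0$ there be some $\ep>0$ with
\begin{equation}\label{incl}
\sigma(\Pb)\subset\ps_\ep(\Lb)\subset\ps_c(\Pb).
\end{equation}
This says that the true eigenvalues are acceptable answers for the pencil at accuracy $\ep,$ and that every acceptable answer has structured backward error less than $c$ for $\Pb.$

For odd $m$ one formula is enough. The block tridiagonal pencil of~\cite{AV} has good eigenpair backward errors~\cite{BDFM}, and Dopico, P\'erez and Van Dooren~\cite{DPV} proved that it is structurally backward stable. Bueno, Dopico, Furtado and Medina~\cite{BDFM} asked whether comparable pencils exist for even $m.$ In that case there are algebraic obstructions to structured companion forms~\cite[Section~7]{DDM}. The standard Hermitian linearizations require a nonsingular coefficient or an excluded eigenvalue~\cite{MMMM,FPS}, and the improved pencils of Bueno, P\'erez and Rogers~\cite{BPR} again come in a pair. The obstructions in~\cite{DDM} concern exact eigenstructure, so they do not exclude (\ref{incl}) for pencils that are larger, nonlinear in $\Pb,$ or inexact. To our knowledge, no lower bound on structured backward errors that covers such pencils has been published. Our results are the following.

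First, for even $m\geq4$ and any $n$ formulas there is a regular $\Pb$ of norm one for which none of them satisfies (\ref{incl}), whatever $\ep$ may be (Theorem~\ref{lower}). The tolerance $c$ depends only on $m$ and $n.$ For $m=2$ the same holds with $\lceil n/2\rceil$ formulas. In particular, a choice between two formulas fails already for $3\times3$ quadratics. The failure occurs at nonreal points next to a real or infinite eigenvalue, which is where the comparison in~\cite{AA} stops.

Second, $n+1$ formulas suffice for every even $m$ (Theorem~\ref{upper}). They have size $mn$ and preserve the eigenvalues with their algebraic multiplicities. For regular $\Pb$ of norm one they satisfy $\es(\lam,\Pb)\leq K(\Pb)\,\es(\lam,\Lb),$ together with a H\"older bound that does not depend on $\Pb.$ So for even $m\geq4$ the lower bound is exact, and the answer $n+1$ is independent of the degree.

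Section~\ref{sec:herm} recalls the types of real eigenvalues, and section~\ref{sec:be} shows how structured backward errors detect them. The lower bound is proved in section~\ref{sec:lower}. Section~\ref{sec:upper} constructs the matching pencils and treats the other structures.

\section{Hermitian matrix polynomials}\label{sec:herm}
A polynomial $\Qb(z)=\sum_{j=0}^dz^jA_j$ is regarded as having degree $d$ even if $A_d=0.$ Its spectrum $\sigma(\Qb)$ consists of the zeros of $\det\Qb,$ together with $\infty$ if $A_d$ is singular. As in~\cite{AA} we put $\nrm{\Qb}:=(\sum_j\|A_j\|^2)^{1/2},$ where $\|\cdot\|$ is the spectral norm. From now on $m\geq2$ is even, and $\Reg$ is the set of regular $n\times n$ Hermitian polynomials of degree $m$ and norm one.

To treat $\infty$ like any real point, we write
$$\Qb[\theta]:=\sum_{j=0}^d\sin^j\theta\,\cos^{d-j}\theta\,A_j=\cos^d\theta\;\Qb(\tan\theta),$$
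and denote the derivative in $\theta$ by $\Qb'[\theta].$ The entries of $\Qb[\theta]$ are \emph{forms of degree $d$}, that is, homogeneous polynomials in $\sin\theta$ and $\cos\theta.$ A form that vanishes at $\mu$ is divisible by $\sin(\theta-\mu).$

Let $\Qb$ be Hermitian. A real $\theta$ is an \emph{eigenangle} if $\Qb[\theta]$ is singular. It is of \emph{positive} (resp., \emph{negative}) \emph{type} if $\Qb'[\theta]$ is positive (resp., negative) definite on $\ker\Qb[\theta].$ In either case it is called \emph{definite}. This is the classical sign characteristic~\cite{GLR}. Note that
\begin{equation}\label{parity}
\Qb[\theta+\pi]=(-1)^d\,\Qb[\theta].
\end{equation}
Thus $\theta$ and $\theta+\pi$ have the same type for even $d,$ but opposite types for a pencil. The role of this parity in the sign characteristic is analyzed in~\cite{MNTX}. We shall use the following standard criterion.

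\begin{lemma}\label{type}
Let $\Qb$ be regular and Hermitian, and let $\theta_0\in\R.$ Let $\nu$ be the order of vanishing of $\det\Qb[\theta]$ at $\theta_0,$ and let $\iota$ be the increase in the number of positive eigenvalues of $\Qb[\theta]$ as $\theta$ crosses $\theta_0.$ Then $|\iota|\leq\nu.$ Moreover, $\theta_0$ is of positive (resp., negative) type if and only if $\iota=\nu\geq1$ (resp., $-\iota=\nu\geq1$).
\end{lemma}

\pf By Rellich's theorem~\cite[Chapter~II]{Kato}, the eigenvalues and orthonormal eigenvectors of $\Qb[\theta]$ can be chosen analytic in real $\theta.$ The slopes of the eigenvalues that vanish at $\theta_0$ are the eigenvalues of $\Qb'[\theta_0]$ compressed to the kernel. Each vanishing eigenvalue contributes at least $1$ to $\nu,$ and $0$ or $\pm1$ to $\iota.$ It contributes exactly $1$ to $\nu$ if and only if its slope is nonzero, and then it contributes the sign of the slope to $\iota.$ \eproof

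\section{Structured backward errors near the real axis}\label{sec:be}
For Hermitian $\Qb$ of degree $d$ and $\lam\in\C\cup\{\infty\},$ define
$$\es(\lam,\Qb):=\min\{\nrm{\Delta}:\Delta\mbox{ Hermitian of degree }d,\ \lam\in\sigma(\Qb+\Delta)\}$$
and $\ps_\ep(\Qb):=\{\lam:\es(\lam,\Qb)<\ep\}.$ We work with eigenvalues because an arbitrary pencil comes with no rule for recovering eigenvectors. Clearly $\es(\lam,\Qb)\leq\nrm{\Qb}.$ By~\cite[Section~5]{AA},
\begin{equation}\label{real}
\es(\lam,\Qb)\geq\frac{\smin(\Qb(\lam))}{\|(1,\lam,\ldots,\lam^d)\|}\quad(\lam\in\C),\qquad\mbox{with equality for }\lam\in\R.
\end{equation}
Also $\es(\infty,\Qb)=\smin(A_d).$ Hence $\es(\tan\theta,\Qb)$ is continuous in real $\theta,$ and for a pencil $\Lb$ it equals $\smin(\Lb[\theta]).$

The first lemma is a simplified version of the constructions in~\cite[Section~3.3]{AA}.

\begin{lemma}\label{pert}
Let $\lam\in\C$ and $\|x\|=1.$ If $x^H\Qb(\lam)x=f(\lam)$ for a real scalar polynomial $f$ of degree at most $d,$ then
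$$\es(\lam,\Qb)\leq\nrm{f}+\|\Qb(\lam)x\|/\max(1,|\lam|^d).$$
In particular, for nonreal $\lam$ with $|\lam|\leq1,$
\begin{equation}\label{small}
\es(\lam,\Qb)\leq2\|\Qb(\lam)x\|+2\,|\im(x^H\Qb(\lam)x)|/|\im\lam|.
\end{equation}
\end{lemma}

\pf Put $e:=0$ if $|\lam|\leq1$ and $e:=d$ otherwise. Set $r:=\lam^{-e}(I-xx^H)\Qb(\lam)x$ and $\Delta(z):=-f(z)xx^H-z^e(rx^H+xr^H).$ Then $(\Qb+\Delta)(\lam)x=0$ and $\nrm{\Delta}\leq\nrm{f}+\|r\|.$ For (\ref{small}), take $f$ of degree one. \eproof

Next comes the familiar fact that definite eigenvalues cannot leave the real axis under small Hermitian perturbations~\cite{GLR}. Exact formulas for $\es$ at nonreal points are given in~\cite{BKMS}.

\begin{lemma}\label{definite}
Let $\Omega$ be a compact set of pairs $(\Qb,\theta),$ with $\Qb$ of fixed size and degree, such that $\theta$ is a definite eigenangle of $\Qb.$ Then there is $c>0$ such that $\es(\tan\zeta,\Qb)\geq c$ whenever $(\Qb,\theta)\in\Omega,$ $\zeta\notin\R$ and $|\zeta-\theta|\leq c.$
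\end{lemma}

\pf Otherwise there are $(\Qb,\theta)\in\Omega,$ Hermitian polynomials $\Qb_l\to\Qb,$ nonreal $\zeta_l\to\theta$ and unit vectors $x_l\to x$ with $\Qb_l[\zeta_l]x_l=0.$ The real form $x_l^H\Qb_l[\,\cdot\,]x_l$ vanishes at the distinct points $\zeta_l$ and $\overline{\zeta_l}.$ In the limit, $\Qb[\theta]x=0$ and $x^H\Qb'[\theta]x=0,$ which contradicts definiteness. \eproof

For pencils we need a converse that applies even if $\theta$ is not an eigenangle. Let $V(\Lb,\theta)$ be the eigenspace of $\Lb[\theta]^2$ for its smallest eigenvalue.

\begin{lemma}\label{indef}
Let $\Lb$ be a Hermitian pencil and $\theta\in\R.$ If $\Lb'[\theta]$ is neither positive nor negative definite on $V(\Lb,\theta),$ then
$$\limsup_{\gamma\to0}\ \es(\tan(\theta+\ii\gamma),\Lb)\leq\es(\tan\theta,\Lb).$$
\end{lemma}

\pf Choose a unit vector $w\in V(\Lb,\theta)$ with $w^H\Lb'[\theta]w=0,$ and put $b:=\Lb[\theta]w+\tan(\ii\gamma)\Lb'[\theta]w.$ Then $\Lb[\theta+\ii\gamma]w=\cos(\ii\gamma)\,b.$ Since $w^Hb$ is real, there is a Hermitian $E$ with $Ew=-b$ and $\|E\|=\|b\|,$ namely a real multiple of a Householder reflector. The Hermitian pencil $\Delta[\zeta]:=\cos(\zeta-\theta)E$ has norm $\|b\|,$ and $(\Lb+\Delta)[\theta+\ii\gamma]w=0.$ Finally, $\|b\|\to\smin(\Lb[\theta])$ as $\gamma\to0.$ \eproof

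\section{A lower bound for arbitrary Hermitian pencils}\label{sec:lower}
We shall send $k$ eigenvalues of positive type independently around the extended real axis. By (\ref{parity}), the $j$-th formula cannot follow the $j$-th eigenvalue all the way round. The difficulty is that the polynomial also has eigenvalues of negative type, and these must never meet the moving ones.

\subsection{Polynomials with prescribed eigenvalues of positive type}
Let $\T^k:=(\R/\pi\Z)^k.$

\begin{proposition}\label{family}
Suppose that $1\leq k\leq n$ and $2k-1\leq mn/2.$ Then there are a compact convex subset $Y$ of a Euclidean space, a closed set $\Gamma\subset\T^k\times Y$ whose fibres over $\T^k$ are nonempty and convex, and a continuous map $\Phi:\Gamma\to\Reg$ such that $t_1,\ldots,t_k$ are eigenangles of positive type of $\Phi(t,y)$ for all $(t,y)\in\Gamma.$
\end{proposition}

\pf It suffices to treat $t_1=0.$ For general $t$ we apply the construction to the differences $t_j-t_1$ and replace $\theta$ by $\theta-t_1.$ This is well defined on $\T^k$ because $m$ is even.

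Put $M:=mn/2$ and $\tau:=\pi/(4M).$ We call $\mu_l:=(l-\frac12)\pi/M,$ $l\in\Z,$ the \emph{nodes}. Eigenangles of negative type will occur only at nodes. Set $d_l:=\min_j\dist(t_j-\mu_l,\pi\Z),$ and call $\mu_l$ \emph{blocked} if $d_l<\tau.$ Note that $t_1=0$ blocks no node.

\smallskip\emph{Step 1: sharing out the unblocked nodes.} We construct weights $w_{jl}\geq0$ for $j=1:k$ and $l=1:M,$ continuous in $t,$ such that
\begin{enumerate}
\item[(i)] $\sum_lw_{jl}>0$ for each $j$;
\item[(ii)] $w_{jl}=0$ if $\mu_l$ is blocked;
\item[(iii)] for each $l,$ at most one $w_{jl}$ is nonzero.
\end{enumerate}
Let $u$ be uniformly distributed on $[\frac14,\frac34].$ Delete from $\{1,\ldots,M\}$ the residues modulo $M$ of $\lfloor Mt_j/\pi+\frac12+u\rfloor$ for $j=2:k.$ The index of a blocked node is deleted for every $u.$ At least $M-k+1\geq k$ indices remain. Let $e_1<\cdots<e_k$ be the first $k$ of them, and put $F_j(l):=\mathrm{Prob}(e_j\leq l).$ A small change in $t$ affects the deletions only for a set of $u$ of small measure, so $F_j(l)$ is continuous in $t.$ Define $w_{jl}$ to be the length of
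$$[F_j(l-1),\,F_j(l)]\cap[(j-1)/k,\,j/k].$$
Then $\sum_lw_{jl}=1/k,$ and (ii) is clear. If $w_{jl}>0$ and $j'>j,$ then $e_{j'}>e_j$ gives
$$F_{j'}(l)\leq F_j(l-1)<j/k\leq(j'-1)/k.$$
Hence $w_{j'l}=0,$ which proves (iii).

\smallskip\emph{Step 2: a sequence of zeros.} Define
$$h_j(\theta):=\sum_{l=1}^Mw_{jl}\big(\cot(t_j-\mu_l)-\cot(\theta-\mu_l)\big),$$
omitting terms with zero weight. By (ii), $h_j(\theta)$ is continuous in $t$ when $\theta$ is not a node, and $h_j(t_j)=0.$ By (i), $h_j$ is strictly increasing between its poles. For $\theta$ not a node, put
$$N(\theta):=\max\{l\in\Z:\mu_l<\theta\},\qquad S(\theta):=N(\theta)+\#\{j:h_j(\theta)\geq0\}.$$
At a node $N$ increases by one, and by (iii) at most one $h_j$ has a pole. Hence $S$ is nondecreasing. Also $S(\theta+\pi)=S(\theta)+M$ and $N\leq S\leq N+n.$ So the numbers $r_i:=\inf\{\theta:S(\theta)\geq i\},$ $i\in\Z,$ satisfy
\begin{equation}\label{interlace}
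\mu_{i-n}\leq r_i\leq\mu_i,\qquad r_{i+M}=r_i+\pi.
\end{equation}
They are continuous in $t,$ because $S(\theta)$ is locally constant in $t$ for all $\theta$ outside the discrete set of nodes and zeros of the $h_j.$ The multiplicity $a(\theta):=\#\{i:r_i=\theta\}$ is the jump of $S$ at $\theta.$ No $h_j$ has a pole at a blocked node, so
\begin{equation}\label{mult}
a(t_j)\geq1,\qquad a(\mu_l)\geq1\mbox{ if $\mu_l$ is blocked},\qquad a(t_j)\geq2\mbox{ if $t_j$ is a node}.
\end{equation}

\smallskip\emph{Step 3: a diagonal polynomial.} For $s=1:n,$ define the form of degree $m$
$$p_s[\theta]:=-\prod_{1\leq i\leq M,\ i\equiv s\ (\mathrm{mod}\ n)}\sin(\theta-r_i)\sin(\theta-\mu_i),$$
and let $\Db:=\diag(p_1,\ldots,p_n).$ The $i$-th factor is negative exactly on $(r_i,\mu_i)+\pi\Z.$ By (\ref{interlace}), the intervals $(r_i,\mu_i)$ with $i\in\Z,$ $i\equiv s,$ are disjoint. So $p_s$ is positive exactly on their union. Away from the zeros, $\Db[\theta]$ therefore has $\#\{i:r_i<\theta<\mu_i\}=S(\theta)-N(\theta)$ positive entries. The numbers of Lemma~\ref{type} for $\Db$ at $\theta$ are thus
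\begin{equation}\label{nuiota}
(\nu,\iota)=\begin{cases}(a(\theta),\,a(\theta)),&\mbox{if $\theta$ is not a node},\\(a(\theta)+1,\,a(\theta)-1),&\mbox{if $\theta$ is a node}.\end{cases}
\end{equation}

\smallskip\emph{Step 4: clearing the blocked nodes.} We now move a pair of eigenvalues off the real axis at each blocked node. The device is a Hermitian version of Brauer's eigenvalue shift, see~\cite{BM}.

Let $\Sigma$ be the simplex of probability vectors in $\R^n.$ If $\mu_l$ is not blocked, put $C_l(t):=\Sigma.$ If it is blocked, put
$$C_l(t):=\Big\{\xi\in\Sigma:\ \xi_s\,p_s[\mu_l]=0\mbox{ for all }s,\ \ \sum_s\xi_s\,p_s'[\mu_l]=0\Big\}.$$
This set is convex. It is also nonempty. Indeed, by (\ref{mult}), (\ref{nuiota}) and Lemma~\ref{type}, $\mu_l$ is an eigenangle of $\Db$ that is not definite. So there is a unit $x\in\ker\Db[\mu_l]$ with $x^H\Db'[\mu_l]x=0,$ and we may take $\xi_s=|x_s|^2.$ Set
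$$Y:=\Sigma^M,\qquad\Gamma:=\{(t,y):y_l\in C_l(t),\ l=1:M\}.$$
Since being blocked is an open condition on $t,$ the set $\Gamma$ is closed.

For $(t,y)\in\Gamma,$ let $x_l$ be the entrywise square root of $y_l,$ and define
$$G(\theta):=\sum_{l=1}^M\max(\tau-d_l,0)\cot(\theta-\mu_l)\,x_lx_l^T,\qquad
\Pb[\theta]:=(I-\ii G(\theta))\,\Db[\theta]\,(I+\ii G(\theta)).$$
Only blocked nodes contribute to $G.$ For these, $\Db x_l$ vanishes at $\mu_l$ and $x_l^T\Db x_l$ vanishes there twice. For two different ones, $x_l^T\Db x_{l'}$ vanishes at both $\mu_l$ and $\mu_{l'}.$ Hence the entries of $\Db G,$ $G\Db$ and $G\Db G$ are forms of degree $m.$ So $\Pb$ is a Hermitian polynomial of degree $m.$ It is continuous on $\Gamma,$ since its values at $m+1$ fixed angles in $[0,\pi)$ other than nodes are continuous.

For real $\theta$ other than a node, $G(\theta)$ is real symmetric. Therefore
\begin{equation}\label{detG}
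|\det(I+\ii G(\theta))|\geq\max(1,\|G(\theta)\|),
\end{equation}
and $\Pb[\theta]$ is congruent to $\Db[\theta].$ Thus $\Pb$ is regular and has the same jumps $\iota$ as $\Db.$

If $t_j$ is not a node, then $\Pb$ has $\nu=\iota=a(t_j)\geq1$ at $t_j.$ If $t_j$ is a node, then $G$ has a pole there, and (\ref{nuiota}) and (\ref{detG}) give $\nu\leq a(t_j)-1=\iota$ for $\Pb.$ Here $\iota\geq1$ by (\ref{mult}). In both cases $t_j$ is of positive type by Lemma~\ref{type}. Put $\Phi(t,y):=\Pb/\nrm{\Pb}.$ \eproof

\subsection{The lower bound}
We use two known topological facts. The first is Cellina's approximate selection theorem~\cite[Section~1.12]{AC}. It states that if $Y$ is a compact convex subset of a Euclidean space and $\Gamma\subset\T^k\times Y$ is closed with nonempty convex fibres, then for every $\delta>0$ there is a continuous $y_\delta:\T^k\to Y$ whose graph lies within distance $\delta$ of $\Gamma.$ The second is the Borsuk--Ulam theorem for a torus.

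\begin{lemma}\label{BU}
Let $f_1,\ldots,f_k:\R^k\to\R$ be continuous. Suppose that adding $\pi$ to $t_j$ multiplies $f_j$ by $-1$ and leaves the other functions unchanged. Then $f_1,\ldots,f_k$ have a common zero.
\end{lemma}

\pf Otherwise the open sets $U_j:=\{f_j\neq0\}$ cover $\T^k.$ Over $U_j,$ the double cover of the $j$-th circle has a section, namely the lift on which $f_j>0.$ So its class $\omega_j\in H^1(\T^k;\Z/2)$ vanishes on $U_j.$ It follows that the cup product $\omega_1\cdots\omega_k$ is zero. But this product generates $H^k(\T^k;\Z/2).$ \eproof

\begin{theorem}\label{lower}
Let $m$ be even. Put $k:=n$ if $m\geq4,$ and $k:=\lceil n/2\rceil$ if $m=2.$ There are $c>0$ and a compact set $\mathcal K\subset\Reg,$ depending only on $m$ and $n,$ with the following property. For any $k$ formulas $\Lb_j,$ of any sizes and with any domains $X_j,$ there is $\Pb\in\mathcal K$ with eigenangles $t_1,\ldots,t_k$ such that
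\begin{enumerate}
\item[(a)] $\es(\tan(t_j+\ii\gamma),\Pb)\geq c$ for all $j$ and all real $\gamma$ with $0<|\gamma|\leq c$;
\item[(b)] $\displaystyle\limsup_{\gamma\to0}\es(\tan(t_j+\ii\gamma),\Lb_j(\Pb))\leq\es(\tan t_j,\Lb_j(\Pb))$ whenever $\Pb\in X_j.$
\end{enumerate}
Consequently, no formula that is defined at $\Pb$ satisfies (\ref{incl}) for any $\ep>0.$
\end{theorem}

\pf The number $k$ satisfies the hypotheses of Proposition~\ref{family}. Put $\mathcal K:=\Phi(\Gamma).$ Take $c$ from Lemma~\ref{definite}, applied to the pairs $(\Phi(t,y),t_j)$ with $t\in[0,\pi]^k$ and $(t,y)\in\Gamma.$ By Tietze's theorem, extend $\Phi$ to a continuous map from $\T^k\times Y$ into the real vector space of Hermitian polynomials.

Let $Z_j^\pm$ be the set of $(\Pb,\theta)\in X_j\times\R$ such that $\pm\Lb_j(\Pb)'[\theta]$ is positive definite on $V(\Lb_j(\Pb),\theta).$ Neither set meets the closure of the other. Indeed, suppose that points of $Z_j^-$ converge to $(\Pb,\theta)\in X_j\times\R.$ Unit vectors in the corresponding spaces $V$ have a limit point $w.$ By continuity of $\Lb_j,$ we have $w\in V(\Lb_j(\Pb),\theta)$ and $w^H\Lb_j(\Pb)'[\theta]w\leq0.$ So $(\Pb,\theta)\notin Z_j^+.$ The other case is symmetric.

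For all Hermitian $\Pb$ and real $\theta,$ define
$$g_j(\Pb,\theta):=\dist((\Pb,\theta),Z_j^-)-\dist((\Pb,\theta),Z_j^+),$$
with $g_j:=0$ if the sets are empty. This function is continuous, and it is nonzero on $Z_j^+\cup Z_j^-.$ By (\ref{parity}), adding $\pi$ to $\theta$ interchanges $Z_j^+$ and $Z_j^-.$ Hence $g_j(\Pb,\theta+\pi)=-g_j(\Pb,\theta).$

By Lemma~\ref{BU}, the functions $t\mapsto g_j(\Phi(t,y_\delta(t)),t_j)$ have a common zero $t^\delta\in[0,\pi]^k.$ Let $(t,y)$ be a limit point of $(t^\delta,y_\delta(t^\delta))$ as $\delta\to0.$ Then $(t,y)\in\Gamma,$ so $\Pb:=\Phi(t,y)$ lies in $\mathcal K$ and satisfies (a). Moreover $g_j(\Pb,t_j)=0,$ so $(\Pb,t_j)\notin Z_j^+\cup Z_j^-.$ If $\Pb\in X_j,$ Lemma~\ref{indef} gives (b).

Finally, suppose that $\sigma(\Pb)\subset\ps_\ep(\Lb_j(\Pb)).$ Then the right hand side of (b) is less than $\ep.$ So for small $\gamma\neq0$ the point $\tan(t_j+\ii\gamma)$ lies in $\ps_\ep(\Lb_j(\Pb)).$ By (a), it does not lie in $\ps_c(\Pb).$ \eproof

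If $\Lb_j(\Pb)$ retains the eigenvalues of $\Pb$ exactly, then the right hand side of (b) is zero. In that case arbitrarily small Hermitian perturbations of the pencil produce eigenvalues whose structured backward error for $\Pb$ is at least $c.$

\begin{remark}
The obstruction disappears for unstructured backward errors. If $\mathrm C$ is the companion pencil of $\Pb,$ then $\left[\begin{smallmatrix}0&\mathrm C\\\mathrm C^H&0\end{smallmatrix}\right]$ is a single Hermitian formula with the same spectrum as $\Pb.$ It inherits the unstructured backward stability of $\mathrm C$~\cite{VD}. By (\ref{real}), it also controls $\es(\lam,\Pb)$ for real $\lam.$
\end{remark}

\section{Pencils that attain the bound}\label{sec:upper}

\subsection{A block tridiagonal pencil}
Write $m=2q+2$ and $B_i(z):=A_{2i+1}+zA_{2i+2}$ for $i=0:q.$ Let $R:=|A_0|^{1/2},$ and let $J:=I-2\Pi,$ where $\Pi$ is the spectral projector for the negative eigenvalues of $A_0.$ Then $RJR=A_0$ and $J^2=I.$ Define the Hermitian pencil of size $mn$
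$$\Lb_\Pb(z):=\begin{bmatrix}-zJ&R&&&&\\R&B_0(z)&-zI&&&\\&-zI&0&I&&\\&&I&B_1(z)&\ddots&\\&&&\ddots&\ddots&I\\&&&&I&B_q(z)\end{bmatrix}.$$
This is the odd degree pencil of~\cite{AV} with a border. The border factors $A_0$ as in the phase space form of a damped system~\cite{Ves}. When $A_0$ is singular, $\Lb_\Pb$ need not preserve the Jordan structure at $0.$

For $w=(y,x_0,v_1,x_1,\ldots,v_q,x_q),$ the block entries of $\Lb_\Pb(z)w$ are
$$\mathsf a:=Rx_0-zJy,\qquad\mathsf b_i:=x_i-zx_{i-1}\ \ (i=1:q),\qquad\mathsf c_i:=v_i+B_i(z)x_i-zv_{i+1}\ \ (i=0:q),$$
where $v_0:=Ry$ and $v_{q+1}:=0.$ They satisfy
\begin{equation}\label{sum}
\sum_{i=0}^qz^i\mathsf c_i=Ry+\sum_{i=0}^qz^iB_i(z)x_i.
\end{equation}
If $z\neq0$ and $\mathsf a$ and all $\mathsf b_i$ vanish, the right hand side equals $z^{-1}\Pb(z)x_0.$

\begin{theorem}\label{pencil}
Let $\Pb$ be a regular Hermitian polynomial of even degree $m.$
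\begin{enumerate}
\item[(a)] We have $\det\Lb_\Pb=\pm\det\Pb.$
\item[(b)] For $\lam\neq0,$ we have $\es(\lam,\Pb)\leq C\max(1,|\lam|^{-3})\,\es(\lam,\Lb_\Pb).$ The constant $C$ depends only on $m$ and an upper bound for $\nrm{\Pb}.$
\item[(c)] There is $K(\Pb)<\infty$ such that $\es(\lam,\Pb)\leq K(\Pb)\,\es(\lam,\Lb_\Pb)$ for all $\lam.$
\end{enumerate}
\end{theorem}

\pf Write $\Lb:=\Lb_\Pb.$

(a) Let $z\neq0.$ Replace the row $\mathsf c_0$ by (\ref{sum}). Then eliminate $y,$ the $x_i$ and the $v_i$ for $i\geq1,$ using the rows $\mathsf a,$ $\mathsf b_i$ and $\mathsf c_i.$ This gives $\det\Lb(z)=\pm\det(zJ)\det(z^{-1}\Pb(z)).$

(b) By continuity along the real axis we may take $\lam$ finite. Put $\ep:=\es(\lam,\Lb)$ and $\rho:=\min(1,|\lam|).$ Implied constants depend only on $m$ and the bound for $\nrm{\Pb}.$ Since $\es(\lam,\Pb)\leq\nrm{\Pb},$ we may assume that $\ep/\rho$ is less than a small constant. Take a Hermitian pencil $\Delta$ of norm $\ep$ and a unit vector $w$ with $(\Lb+\Delta)(\lam)w=0.$ Then $\|\Lb(\lam)w\|=O(\ep\max(1,|\lam|)).$ We define $x$ and $\widehat w$ as follows.
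\begin{itemize}
\item If $|\lam|\leq1,$ put $x:=x_0.$ Let $\widehat w$ have the same block $x_0,$ and determine its other blocks by setting $\mathsf a,\mathsf b_1,\ldots,\mathsf b_q,\mathsf c_q,\ldots,\mathsf c_1$ to zero in turn. Only the first step divides by $\lam.$ By (\ref{sum}), the remaining entry of $\Lb(\lam)\widehat w$ is $\mathsf c_0=\lam^{-1}\Pb(\lam)x.$
\item If $|\lam|>1,$ put $x:=x_q.$ Let $\widehat w$ have the same block $x_q,$ and set $\mathsf b_q,\ldots,\mathsf b_1,\mathsf a,\mathsf c_0,\ldots,\mathsf c_{q-1}$ to zero in turn. Every step divides by $\lam.$ The remaining entry is $\mathsf c_q=\lam^{1-m}\Pb(\lam)x.$
\end{itemize}
These recurrences give $\|\widehat w\|=O(\|x\|/\rho).$ Applied to $w-\widehat w,$ they give $\|w-\widehat w\|=O(\ep/\rho).$ Hence $1/\|x\|=O(1/\rho)$ and $\|\Lb(\lam)\widehat w\|=O(\max(1,|\lam|)\,\ep/\rho).$ In both cases it follows that
$$\|\Pb(\lam)x\|/\max(1,|\lam|^m)=O(\ep).$$
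For real $\lam$ the claim now follows from (\ref{real}).

For nonreal $\lam,$ the real linear polynomial $w^H(\Lb+\Delta)(z)w$ vanishes at $\lam,$ so it is zero. Therefore the real linear polynomial $\ell(z):=\widehat w^H\Lb(z)\widehat w$ has coefficients $O(\ep/\rho).$ Now $x^H\Pb(\lam)x$ equals $\lam\ell(\lam)$ in the first case and $\lam^{m-1}\ell(\lam)$ in the second. Lemma~\ref{pert}, applied to $x/\|x\|,$ gives $\es(\lam,\Pb)=O(\ep/\rho^3).$

(c) By (a) and (b), it suffices to consider small $\lam\neq0.$ Constants may now depend on $\Pb.$ If $A_0$ is nonsingular, then so is $\Lb(0),$ and the claim follows from (\ref{real}). Otherwise let $p\geq1$ be the order of the pole of $\Pb^{-1}$ at $0.$ Splitting $y$ along the kernel and the range of $A_0$ gives $\Lb=(-zI)\oplus\widetilde\Lb,$ where in $\widetilde\Lb$ the block $y$ lies in the range of $R.$

We claim that
\begin{equation}\label{inv}
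\|\widetilde\Lb(\lam)^{-1}\|=O(|\lam|^{1-p}).
\end{equation}
Let $\|\widetilde\Lb(\lam)w\|=1.$ The entry $\mathsf a$ lies in the range of $R,$ so there is $x=x_0+O(1)$ with $Rx=\lam Jy.$ Then $A_0x=\lam Ry.$ The entries $\mathsf b_i$ give $x_i=\lam^ix+O(1).$ Multiplying (\ref{sum}) by $\lam,$ we obtain $\Pb(\lam)x=O(|\lam|).$ Hence $x$ and all $x_i$ are $O(|\lam|^{1-p}).$ By $\mathsf c_q,\ldots,\mathsf c_0,$ so are the $v_i$ and $Ry,$ and hence $y.$ This proves (\ref{inv}).

If $p=1,$ then $\widetilde\Lb(0)$ is nonsingular and $0$ is of negative type for $\Lb.$ By Lemma~\ref{definite}, $\es(\lam,\Lb)$ is bounded below for small nonreal $\lam.$ For small real $\lam,$ both backward errors are of order $|\lam|$ by (\ref{real}).

If $p\geq2,$ then (\ref{real}) and (\ref{inv}) bound $\es(\lam,\Lb)$ below by a positive multiple of $|\lam|^{p-1}.$ It remains to show that $\es(\lam,\Pb)=O(|\lam|^{p-1}).$ Choose $b$ so that the analytic vector $x(z):=z^p\Pb(z)^{-1}b$ has $x(0)\neq0.$ Then $\Pb(\lam)x(\lam)=\lam^pb,$ which settles real $\lam.$ The function $\psi(z):=x(\overline z)^H\Pb(z)x(z)$ is analytic, real on the real axis, and $O(|z|^p).$ So $\im\psi(\lam)/\im\lam=O(|\lam|^{p-1}).$ Also
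$$x(\lam)^H\Pb(\lam)x(\lam)-\psi(\lam)=\lam^p\,(x(\lam)-x(\overline\lam))^Hb=O(|\lam|^p\,|\im\lam|).$$
Now (\ref{small}) settles nonreal $\lam.$ \eproof

\begin{remark}\label{two}
Solving two pencils avoids the lower bound. For $\Pb\in\Reg,$ use $\Lb_\Pb$ when $|\lam|\geq1,$ and the reversal of $\Lb_{\mathrm{rev}\,\Pb}$ when $|\lam|\leq1.$ By (b), structured eigenvalue backward errors then grow by a factor that depends only on $m.$ So the two-pencil strategy of~\cite{AA} works for nonreal eigenvalues with these pencils.
\end{remark}

\subsection{Choice of the origin}
The constant $K(\Pb)$ is not uniform. For example, take $m=2$ and $\Pb(z)=zI+\diag(a,-a)$ with small $a>0.$ Adding $\left[\begin{smallmatrix}a&a\\a&a\end{smallmatrix}\right]$ to the first block of $\Lb_\Pb$ creates the eigenvalue $\ii a,$ although $\es(\ii a,\Pb)\geq1.$ We obtain a uniform bound by moving the origin. This can be done without increasing the number of formulas.

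For real $\phi,$ define the rotation $\Qb_\phi$ by $\Qb_\phi[\theta]:=\Qb[\theta+\phi].$ It preserves Hermitian structure and moves eigenvalues by a real M\"obius map. It changes norms, and hence backward errors at corresponding points, by factors bounded in terms of the degree.

\begin{theorem}\label{upper}
For even $m$ there are $n+1$ formulas of size $mn$ whose domains partition $\Reg$ and have the following property. The pencil $\Lb$ assigned to $\Pb\in\Reg$ satisfies $\det\Lb=\pm\det\Pb$ and $\nrm{\Lb}\leq C,$ and for all $\lam\in\C\cup\{\infty\},$
$$\es(\lam,\Pb)\leq K(\Pb)\,\es(\lam,\Lb)\qquad\mbox{and}\qquad\es(\lam,\Pb)\leq C\sqrt n\ \es(\lam,\Lb)^{1/7}.$$
Here $K(\Pb)<\infty,$ and $C$ depends only on $m.$
\end{theorem}

\pf Let $C_0,$ depending only on $m,$ bound $\|\Pb[\theta]\|,$ $\|\Pb'[\theta]\|$ and $\|\Pb''[\theta]\|$ for $\Pb\in\Reg$ and real $\theta.$ Put
$$\beta:=\min_{\|x\|=1}\max\big(\|\Pb[0]x\|,\,|x^H\Pb'[0]x|\big),\qquad W:=[0,\ \beta/(4C_0)].$$
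On $W,$ the matrices $\Pb[\theta]$ and $\Pb'[\theta]$ differ from their values at $0$ by at most $\beta/4.$

Suppose that $\beta>0.$ Let $U$ be the set of unit vectors with $\|\Pb[0]x\|\leq\beta/2.$ It is connected, since any of its elements can be rotated to a fixed minimal singular vector of $\Pb[0]$ without increasing $\|\Pb[0]x\|.$ On $U$ we have $|x^H\Pb'[0]x|\geq\beta,$ so this quadratic form has one sign there. For $\theta\in W,$ every unit eigenvector of $\Pb[\theta]$ with eigenvalue in $[-\beta/4,\beta/4]$ lies in $U.$ Hence the analytic eigenvalues of $\Pb[\theta],$ while in that range, all move in the same direction with speed at least $3\beta/4.$

The number of negative eigenvalues is therefore monotone on $W$ and changes at each eigenangle. Let $W_i$ be the interval on which it equals $i,$ for $i=0:n.$ Take the least $i$ for which $W_i$ is longest. Assign $\Pb$ to $X_i,$ and let $\phi$ be the midpoint of $W_i.$ The interior of $W_i$ contains no eigenangle, and its half-length is at least $\delta:=\beta/(8C_0(n+1)).$ The bound on the speed gives
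\begin{equation}\label{gap}
\smin(\Pb[\phi])\geq\frac{3\beta\delta}4=\frac{3\beta^2}{32C_0(n+1)}.
\end{equation}
If $\beta=0,$ put $\phi:=0$ and assign $\Pb$ to $X_i,$ where $i$ is the number of negative eigenvalues of $\Pb[0].$ Then (\ref{gap}) is trivial. In both cases, define $\Lb$ as the rotation of $\Lb_{\Pb_\phi}$ by $-\phi.$

We check continuity on $X_i.$ The number $\beta$ is continuous in $\Pb.$ Where $\beta>0,$ the integrals $\int_{W_i}d\theta$ and $\int_{W_i}\theta\,d\theta$ are continuous by dominated convergence, because $\Pb$ has finitely many eigenangles in $W.$ So their quotient $\phi$ is continuous on $X_i$ at such points. Where $\beta=0,$ continuity follows from $0\leq\phi\leq\beta/(4C_0).$ The constant coefficient $\Pb[\phi]$ of $\Pb_\phi$ has exactly $i$ negative eigenvalues throughout $X_i.$ At each point these are separated from the other eigenvalues, so $J$ is continuous on $X_i.$ So is $R,$ and we have $n+1$ formulas.

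Theorem~\ref{pencil} and the definition of $\Lb$ give everything except the last inequality. It suffices to prove that one for $\Qb:=\Pb_\phi$ and $\Lb_\Qb.$ Implied constants now depend only on $m.$ Put $\ep:=\es(\lam,\Lb_\Qb).$ We may assume $0<\ep\leq1.$ If $|\lam|\geq\ep^{2/7},$ then Theorem~\ref{pencil}(b) gives $\es(\lam,\Qb)=O(\ep^{1/7}).$

Let $|\lam|<\ep^{2/7}.$ The first two coefficients of $\Qb$ are $\Pb[\phi]$ and $\Pb'[\phi].$ Using the vector that attains $\beta$ in (\ref{small}), or in (\ref{real}) for real $\lam,$ we get
$$\es(\lam,\Qb)=O(\beta+|\lam|).$$
If $\beta>0,$ we can solve the rows $\mathsf a,\mathsf b_i,\mathsf c_i$ at $z=0$ with two applications of $R^{-1}.$ By (\ref{gap}), this gives $\|\Lb_\Qb(0)^{-1}\|=O(\|R^{-1}\|^2)=O(n/\beta^2).$ On the other hand, $\smin(\Lb_\Qb(0))=O(\ep+|\lam|)$ by (\ref{real}). Hence $\beta^2=O(n\,\ep^{2/7}),$ and the inequality follows. \eproof

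\subsection{The number of formulas}
Multiplication by $\ii$ interchanges Hermitian and skew-Hermitian polynomials, and also $H$-even and $H$-odd ones. The substitution $z\mapsto\ii z$ turns $H$-even polynomials into Hermitian ones. These maps are isometries, for pencils as well, and at most rotate the spectrum. Theorems~\ref{lower} and~\ref{upper} therefore give the following result.

\begin{corollary}\label{exact}
Consider the regular $n\times n$ polynomials of norm one and even degree $m$ in one of the classes Hermitian, skew-Hermitian, $H$-even or $H$-odd. Let $\kappa$ be the least number of formulas, with values in pencils of the same class, such that each $\Pb$ receives from one of them a pencil $\Lb$ meeting a fixed one of the following requirements.
\begin{enumerate}
\item For every $c>0$ there is $\ep>0$ such that (\ref{incl}) holds.
\item The same holds with $\ep$ independent of $\Pb.$
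\item We have $\sigma(\Pb)\subset\sigma(\Lb),$ and $\es(\lam,\Pb)\leq K(\Pb)\,\es(\lam,\Lb)$ for all $\lam,$ with $K(\Pb)<\infty.$
\end{enumerate}
In each case $\kappa=n+1$ if $m\geq4,$ and $\lceil n/2\rceil+1\leq\kappa\leq n+1$ if $m=2.$
\end{corollary}

\pf The second and third requirements imply the first, to which Theorem~\ref{lower} applies. The formulas of Theorem~\ref{upper} meet all three. \eproof

Admitting the complementary pencils of~\cite{AA}, such as skew-Hermitian pencils for a Hermitian polynomial, does not lower $\kappa.$ Multiplying such a pencil by $\ii$ leaves its backward errors unchanged.

\medskip\noindent{\bf Conclusion.} For Hermitian polynomials of even degree, the second solve in a two-pencil strategy cannot be replaced by a choice among a number of continuous formulas that is independent of $n.$ This holds for pencils of any size, provided all their eigenvalues are accepted as output. For even $m\geq4$ exactly $n+1$ formulas are needed. The bound counts the cases that a method must distinguish, not its arithmetic cost. Two questions remain open. One is the exact number for quadratics. The other is whether $n+1$ formulas can give a linear bound with a constant independent of $\Pb$; we do not claim that the exponent $1/7$ is optimal.

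\end{document}
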